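\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=25mm,right=25mm,top=33mm,bottom=33mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{{\mathsf X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\proj}[1]{{\sf\Pi}^{#1}}
\newcommand{\dd}{\,{\rm d}}

\title[Nonlinear statistics of determinantal point processes]{On the fluctuations of nonlinear statistics of\\ determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a determinantal point process associated with an orthogonal projection, we prove a Bernstein inequality for statistics that depend on a bounded window and are Lipschitz under the displacement of one point. The variance term is obtained by integrating, over all scales, the standard deviation of a linear statistic. For polynomials of degree at most $N$ and any finite measure on a cube of $\R^D$, it has the optimal order $N^{D-1}$, whereas the generic number of points has order $N^D$. We also prove a Poincar\'e inequality which, for stationary kernels with fast decay, removes a logarithmic loss from the variance bound.
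\end{abstract}

\maketitle

\section{Introduction}

It has been known since the work of Dyson and Mehta \cite{Dyson-Mehta} that sums over the eigenvalues of a random matrix fluctuate much less than sums of independent variables. For a determinantal point process $\X$ whose kernel $K$ is an orthogonal projection, this is explained by the identity
\begin{equation}\label{eq:linear}
\Var\Big(\sum_{x\in\X}f(x)\Big)=\frac12\iint |K(x,y)|^2\,|f(x)-f(y)|^2\dd\lambda(x)\dd\lambda(y).
\end{equation}
It underlies the theory of hyperuniformity for these processes, and their use in Monte Carlo integration \cite{Bardenet-Hardy}.

Few nonlinear statistics are understood as well. One of them is the interpolant of a function at the points of $\X$, studied by Ermakov and Zolotukhin \cite{EZ}. Kassel and L\'evy \cite{KL} extended their mean and variance formulas to all minors of the interpolation operator, by sorting antisymmetric functions according to the number of their factors orthogonal to the range of $K$. For a general statistic, the standard tool is the inequality of Pemantle and Peres \cite{Pemantle-Peres}. It bounds the fluctuations of a Lipschitz function of $n$ points by the order $\sqrt n$, which is what independent points would give. One is thus led to ask whether the cancellation expressed by \eqref{eq:linear} is special to linear statistics.

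Let us state the answer for orthogonal polynomial ensembles. Let $\lambda$ be a non-zero finite measure on $[-1,1]^D$, and let $\cP_N\subseteq L^2(\lambda)$ be the space of polynomials of total degree at most $N$. Let $n$ be its dimension and $\X$ the associated process of $n$ points. Let $r\ge1$ be an upper bound for $\dim\cP_N-\dim\cP_{N-1}$. One can always take $r=\binom{N+D-1}{D-1}$.

\begin{theorem}\label{thm:ope}
Let $F$ be a real symmetric function of $n$ points of $[-1,1]^D$ which is $1$-Lipschitz in each point for the Euclidean distance. Then $\Var(F(\X))\le100\,D^{3/2}r$ and, for all $u\ge0$,
\[
\Prob\big(|F(\X)-\E F(\X)|\ge u\big)\le2\exp\Big(-\min\Big\{\frac{u^2}{400\,D^{3/2}r},\frac{u}{80\sqrt D}\Big\}\Big).
\]
\end{theorem}

No regularity is required of $\lambda$. If $\lambda$ has a density, then $r$ has order $n^{1-1/D}$. This order is optimal: for a product of arcsine laws, the three-term recurrence shows that the sum of the first coordinates has variance at least $\frac14\binom{N+D-1}{D-1}$. The theorem applies for instance to the minimum of $\sum_{x\in\X}f(x)$ over a family of $1$-Lipschitz functions, whenever this minimum is finite. It also applies to $n$ times the Wasserstein distance $W_1$ between the empirical measure of $\X$ and a fixed probability measure on the cube.

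For linear statistics, inequalities at this scale are due to Breuer and Duits \cite{Breuer-Duits} in dimension one, and to Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST} in general. For nonlinear statistics, the results that we know to improve on the scale $\sqrt n$ rely on additional structure, such as a logarithmic Sobolev inequality on a matrix group \cite{Meckes} or a Coulomb energy \cite{CHM}. The functional inequalities for strongly Rayleigh measures \cite{ALOV,Hermon-Salez} do not take into account the distance travelled by a point.

The purpose of this note is to compare nonlinear statistics with linear ones for an arbitrary projection kernel, of finite or infinite rank. This is done in Theorem~\ref{thm:main}, from which we deduce Theorem~\ref{thm:ope} and its analogue for stationary processes. The comparison loses a logarithm for kernels with fast decay, such as the Ginibre kernel. In Section~\ref{sec:poincare}, we use the decomposition of Kassel and L\'evy to prove a Poincar\'e inequality which removes this loss from the variance. We have not been able to remove it from the tail bound.

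\section{The concentration theorem}\label{sec:main}

Let $S$ be a locally compact Polish space with a positive Radon measure $\lambda$. Let $H$ be a closed subspace of $L^2(S,\lambda)$ and $\proj{H}$ the orthogonal projection on it. We fix representatives $(\varphi_i)$ of an orthonormal basis of $H$, set $K(x,y)=\sum_i\varphi_i(x)\overline{\varphi_i(y)}$, and assume that $K(x,x)$ is locally integrable. Let $\X$ be the determinantal process with kernel $K$. When $\dim H=n$ is finite, its points, listed in uniform random order, have density $|\Psi|^2/n!$, where
\[
\Psi(x_1,\ldots,x_n)=\det\big(\varphi_j(x_i)\big)_{1\le i,j\le n}.
\]

We fix a Borel set $B$ such that $\int_BK(x,x)\dd\lambda(x)<\infty$. A \emph{configuration} is a finite multiset $Y$ of points of $S$, and $Y+x$ is obtained from it by adding the point $x$. A \emph{statistic supported by $B$} is a measurable function $F$ of a configuration such that $F(Y)=F(Y\cap B)$. It is real unless otherwise stated, and we write $F(\X)$ for $F(\X\cap B)$. When $\dim H=n$ is finite, we may take $B=S$, and in this section $F$ then needs to be defined only on configurations of $n$ points.

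Let $\Phi$ be a bounded measurable map from $S$ to a separable real Hilbert space, with coordinates $\Phi_k$ in an orthonormal basis. Suppose that it takes a constant value $\Phi_\infty$ outside $B$, with the convention $\Phi_\infty=0$ if $B=S$. By \eqref{eq:linear}, the variance of the random vector $\sum_{x\in\X}(\Phi(x)-\Phi_\infty)$ is
\begin{equation}\label{eq:V}
V_H(\Phi)=\frac12\iint|K(x,y)|^2\|\Phi(x)-\Phi(y)\|^2\dd\lambda(x)\dd\lambda(y)=\sum_k\big\|\proj{H^\perp}\Phi_k\proj{H}\big\|_{\HS}^2 .
\end{equation}

We will use the domination theorem of Lyons \cite{Lyons-DPP}, extended to continuous spaces by Goldman \cite{Goldman}, see also \cite[Section 3.7]{Lyons-ICM}: \emph{if $H'$ is a closed subspace of $H$, the associated processes can be coupled so that $\X'\subseteq\X$ almost surely.} Its first use is a reduction to finite rank. If $H$ has infinite dimension, let $H_n$ be the span of $\varphi_1,\ldots,\varphi_n$, with kernel $K_n$ and process $\X_n\subseteq\X$, and set
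\[
\tau_n=\int_B\big(K(x,x)-K_n(x,x)\big)\dd\lambda(x).
\]

\begin{lemma}\label{lem:approx}
We have $\Prob(\X_n\cap B\ne\X\cap B)\le\tau_n$, and $\tau_n\to0$. If $G$ is a Hilbert-valued statistic supported by $B$ such that $\|G(Y)\|\le C(1+|Y\cap B|)$, then $\E\|G(\X_n)-G(\X)\|^2\to0$.
\end{lemma}

\begin{proof}
The number $\tau_n$ is the expected number of points of $\X\setminus\X_n$ in $B$, and it tends to $0$ by dominated convergence. The difference $G(\X_n)-G(\X)$ vanishes when there is no such point. Its norm is at most $2C(1+|\X\cap B|)$, which is square integrable.
\end{proof}

Let now $\xi$ be a measurable map from $S$ to a separable real Hilbert space. We assume that it is constant outside $B$ and that its image has diameter at most $L$, where $0<L<\infty$. For $t>0$, we define
\[
v(t)=\iint|K(x,y)|^2\min\Big\{1,\frac{\|\xi(x)-\xi(y)\|^2}{t^2}\Big\}\dd\lambda(x)\dd\lambda(y).
\]
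This quantity is at most $2\int_BK(x,x)\dd\lambda(x)$.

\begin{theorem}\label{thm:main}
Let $F$ be a statistic supported by $B$ such that, for all configurations $Y$ and all $x,y\in S$,
\begin{equation}\label{eq:lip}
|F(Y+x)-F(Y+y)|\le\|\xi(x)-\xi(y)\|.
\end{equation}
Let $\sigma>0$ be such that $\sigma\ge\int_0^L\sqrt{v(t)}\dd t$. Then $\Var(F(\X))\le\frac{25}{4}\sigma^2$ and, for all $u\ge0$,
\begin{equation}\label{eq:bernstein}
\Prob\big(|F(\X)-\E F(\X)|\ge u\big)\le2\exp\Big(-\min\Big\{\frac{u^2}{25\sigma^2},\frac{u}{40L}\Big\}\Big).
\end{equation}
\end{theorem}

As the proof will show, $v(t)$ is, up to a constant factor, the variance of a Hilbert-valued linear statistic which observes the process at resolution $t$. Thus $\sigma$ is determined by linear statistics alone. We do not know whether $\sigma^2$ can always be replaced by a constant times $\iint|K(x,y)|^2\|\xi(x)-\xi(y)\|^2\dd\lambda(x)\dd\lambda(y)$.

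Like Pemantle and Peres \cite{Pemantle-Peres}, we reveal the points one at a time, and use the fact that each revelation displaces a single point. A linear statistic responds to the mean of this displacement, and a Lipschitz statistic to its mean length, which can be much larger. However, for a displacement along a sphere, the mean controls the mean squared length. This gives the following comparison, in which the martingale of $F$ is differentially subordinate to that of a linear statistic, in the sense of Burkholder \cite{Burkholder}.

\begin{proposition}[Comparison on a sphere]\label{prop:sphere}
Let $\Phi$ be as in \eqref{eq:V}, with $\|\Phi(x)\|=b>0$ for all $x$. Let $F$ be a statistic supported by $B$. Assume that for every $x\in S$ there is a vector $e_x$ of norm at most $1$ such that, for all $Y$ and $y$,
\begin{equation}\label{eq:exposed}
|F(Y+x)-F(Y+y)|\le\langle e_x,\Phi(x)-\Phi(y)\rangle .
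\end{equation}
Then $\Var(F(\X))\le V_H(\Phi)$ and, for all real $\theta$ with $|\theta|\le\frac1{8b}$,
\begin{equation}\label{eq:laplace}
\E\big[e^{\theta(F(\X)-\E F(\X))}\big]\le e^{\theta^2V_H(\Phi)}.
\end{equation}
\end{proposition}

\begin{proof}
We first treat finite dimension, by induction on $n=\dim H$, with $B=S$. The case $n=0$ is trivial. Note that $F$ is bounded on configurations of $n$ points.

List the points of $\X$ in uniform random order. The first one, $z$, has density $K(z,z)/n$, and we write $\E_z$ for the corresponding expectation. Let $g=K(\cdot,z)/\sqrt{K(z,z)}$, a unit vector of $H$, and let $H^z$ be its orthogonal complement in $H$. The elements of $H^z$ vanish at $z$. Computing $\Psi$ in an orthonormal basis which starts with $g$, we see that the other points form, given $z$, the process $\X^z$ associated with $H^z$. This is the chain rule of \cite{HKPV}. We set
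\[
a_z=\E F(\X^z+z)-\E F(\X),\qquad m_z=\Phi(z)-\int\Phi\,|g|^2\dd\lambda,\qquad d_z=V_{H^z}(\Phi)-V_H(\Phi).
\]
The intensity of $\X^z$ is $K(y,y)-|g(y)|^2$. Hence $m_z$ is the change in the expectation of $\sum_{x\in\X}\Phi(x)$ caused by revealing $z$. The laws of total expectation and total variance give
\begin{equation}\label{eq:total}
\E_z[a_z]=0\quad\text{and}\quad\E_z[d_z]=-\E_z\|m_z\|^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
|a_z|\le\|m_z\|\quad\text{and}\quad|d_z|\le2b\,\|m_z\|.
\end{equation}
By the domination theorem, we can couple $\X^z$ and $\X$ so that $\X=\X^z+\zeta$ for a random point $\zeta$. Comparing intensities, we find that $\zeta$ has density $|g|^2$. Therefore, by \eqref{eq:exposed},
\[
|a_z|=\big|\E\big[F(\X^z+z)-F(\X^z+\zeta)\big]\big|\le\E\langle e_z,\Phi(z)-\Phi(\zeta)\rangle=\langle e_z,m_z\rangle\le\|m_z\|.
\]
For the second bound, we use the last expression in \eqref{eq:V} and the orthogonal decomposition $L^2(S,\lambda)=H^z\oplus\CC g\oplus H^\perp$. The blocks of $\Phi_k$ from $H^z$ to $H^\perp$ contribute equally to $V_H(\Phi)$ and $V_{H^z}(\Phi)$. Since $\Phi_k$ is self-adjoint, what remains is
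\[
d_z=\sum_k\big\|\proj{H^z}(\Phi_kg)\big\|^2-\sum_k\big\|\proj{H^\perp}(\Phi_kg)\big\|^2 .
\]
Both projections annihilate $g$, so that we may replace $\Phi_k$ by $\Phi_k-\Phi_k(z)$. Each of the two sums therefore lies between $0$ and
\[
\int\|\Phi(y)-\Phi(z)\|^2|g(y)|^2\dd\lambda(y)=2\langle\Phi(z),m_z\rangle\le2b\,\|m_z\|,
\]
where the equality holds because $\Phi$ has constant norm. This proves \eqref{eq:claim}.

The statistic $F(\cdot+z)$ satisfies \eqref{eq:exposed}. The induction hypothesis, \eqref{eq:total} and \eqref{eq:claim} thus give
\[
\Var(F(\X))\le\E_z\big[a_z^2+V_{H^z}(\Phi)\big]\le V_H(\Phi).
\]
The induction hypothesis also gives
\[
\E\big[e^{\theta(F(\X)-\E F(\X))}\big]\le e^{\theta^2V_H(\Phi)}\,\E_z\big[e^{\eta_z}\big],\qquad\text{where }\ \eta_z=\theta a_z+\theta^2d_z .
\]
For $|\theta|\le\frac1{8b}$, it follows from \eqref{eq:claim} and $\|m_z\|\le2b$ that $|\eta_z|\le\frac54|\theta|\,\|m_z\|\le\frac5{16}$. Since $e^\eta\le1+\eta+\frac35\eta^2$ for $\eta\le\frac13$, we deduce from \eqref{eq:total} that
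\[
\E_z\big[e^{\eta_z}\big]\le1-\theta^2\,\E_z\|m_z\|^2+\tfrac{15}{16}\,\theta^2\,\E_z\|m_z\|^2\le1 .
\]
This completes the induction.

If $H$ has infinite dimension, then $B\ne S$. Taking $y\notin B$ in \eqref{eq:exposed}, we see that adding a point changes $F$ by at most $2b$. Lemma~\ref{lem:approx} then applies to $F$ and to $\sum_{x\in Y}(\Phi(x)-\Phi_\infty)$. The mean and variance of $F(\X_n)$ converge to those of $F(\X)$, and $V_{H_n}(\Phi)\to V_H(\Phi)$. The variance bound passes to the limit, and so does \eqref{eq:laplace} by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cG$ be the Hilbert space in which $\xi$ takes its values. For $t>0$, we use the classical embedding of $\cG$ in a sphere which underlies Schoenberg's theorem \cite{Schoenberg}, and set
\[
\Gamma_t(x)=e^{-\|\xi(x)\|^2/t^2}\bigoplus_{j\ge0}\frac1{\sqrt{j!}}\Big(\frac{\sqrt2\,\xi(x)}{t}\Big)^{\otimes j}\ \in\ \bigoplus_{j\ge0}\cG^{\otimes j}.
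\]
Writing $\rho(x,y)=\|\xi(x)-\xi(y)\|$, we have $\langle\Gamma_t(x),\Gamma_t(y)\rangle=e^{-\rho(x,y)^2/t^2}$. In particular, $\Gamma_t(x)$ is a unit vector and
\[
V_H(\Gamma_t)=\iint|K(x,y)|^2\big(1-e^{-\rho(x,y)^2/t^2}\big)\dd\lambda(x)\dd\lambda(y)\le v(t).
\]

We combine the scales with the weight $w(t)=\min\{L,\sigma/\sqrt{v(t)}\}$, equal to $L$ when $v(t)=0$. It is positive and satisfies
\[
\int_0^Lw\dd t\le L^2,\qquad\int_0^L\frac{\dd t}{w}\le\int_0^L\Big(\frac1L+\frac{\sqrt v}{\sigma}\Big)\dd t\le2,\qquad\int_0^Lw\,v\dd t\le\sigma^2 .
\]
In the space of square integrable functions from $(0,L)$ to $\bigoplus_j\cG^{\otimes j}$, define
\[
\Phi(x)=\big(\sqrt{w(t)}\,\Gamma_t(x)\big)_{0<t<L}\quad\text{and}\quad e_x=\big(\Gamma_t(x)/\sqrt{2w(t)}\big)_{0<t<L}.
\]
The three inequalities above say that $\Phi$ has constant norm $b\le L$, that $\|e_x\|\le1$, and that $V_H(\Phi)\le\sigma^2$. Moreover $\rho(x,y)\le L$, so that, keeping only the scales $t\le\rho(x,y)$, we find
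\[
\langle e_x,\Phi(x)-\Phi(y)\rangle=\frac1{\sqrt2}\int_0^L\big(1-e^{-\rho(x,y)^2/t^2}\big)\dd t\ge\frac{1-e^{-1}}{\sqrt2}\,\rho(x,y)\ge\frac25\,\rho(x,y).
\]
Proposition~\ref{prop:sphere} therefore applies to $\frac25F$. It gives the variance bound and, for $|\theta|\le\frac1{20L}$,
\[
\E\big[e^{\theta(F(\X)-\E F(\X))}\big]\le e^{\frac{25}4\theta^2\sigma^2}.
\]
Markov's inequality with $|\theta|=\min\{\frac{2u}{25\sigma^2},\frac1{20L}\}$ yields \eqref{eq:bernstein}.
\end{proof}

\section{Polynomial ensembles and stationary processes}

For polynomial ensembles, multiplication by a coordinate commutes with the projection up to an operator of small rank. This is also the starting point of the linear theory \cite{Breuer-Duits,Bardenet-Hardy}.

\begin{proof}[Proof of Theorem \ref{thm:ope}]
We take $S=B=[-1,1]^D$, $H=\cP_N$, $\xi(x)=x$ and $L=2\sqrt D$. Let $A$ be the operator of multiplication by the coordinate $x_j$. It maps $\cP_{N-1}$ into $H$, so that $\proj{H^\perp}A\proj{H}$ has rank at most $r$. For any contraction $T$, the commutator
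\[
[\proj{H},T]=\proj{H}T\proj{H^\perp}-\proj{H^\perp}T\proj{H}
\]
is block off-diagonal and has norm at most $1$. Hence $[\proj{H},A]$ has trace norm at most $2r$. For $s\ge0$, Duhamel's formula
\[
[\proj{H},e^{isA}]=i\int_0^se^{is'A}\,[\proj{H},A]\,e^{i(s-s')A}\dd s'
\]
shows that $[\proj{H},e^{isA}]$ has trace norm at most $2rs$. Its operator norm is at most $1$, so that
\[
\iint|K(x,y)|^2\big(1-\cos(s(x_j-y_j))\big)\dd\lambda(x)\dd\lambda(y)=\frac12\big\|[\proj{H},e^{isA}]\big\|_{\HS}^2\le rs .
\]
We average this inequality over $s\in[0,2/t]$, and use $1-\frac{\sin2a}{2a}\ge\frac12\min\{1,a^2\}$ with $a=(x_j-y_j)/t$. Summing over $j$, we obtain $v(t)\le2Dr/t$. Theorem~\ref{thm:main} thus applies with $\sigma=2\sqrt{2DrL}=4D^{3/4}\sqrt r$.
\end{proof}

Let now $S=\R^D$ with Lebesgue measure. We say that the kernel is \emph{stationary} if $|K(x,y)|=k(x-y)$ for some function $k$. The intensity is then the constant $\kappa=\int k^2$, which we assume positive. We set
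\[
\gamma(t)=\int k(u)^2\min\{1,|u|^2/t^2\}\dd u .
\]
This function is bounded by $\kappa$ and tends to $0$ at infinity. If $f$ is smooth, compactly supported and not zero, then $\int|f(x+u)-f(x)|^2\dd x$ is comparable to $\min\{1,|u|^2\}$. By \eqref{eq:linear}, the linear statistic $\sum_{x\in\X}Rf(x/R)$ therefore has variance of order $R^{D+2}\gamma(R)$.

Let $B_R$ be the closed ball of radius $R$ about the origin. A \emph{Lipschitz statistic of $B_R$} is a statistic supported by $B_R$ such that $|F(Y+x)-F(Y+y)|\le|x-y|$ for all $Y$ and all $x,y\in\R^D$.

\begin{corollary}\label{cor:stationary}
For a stationary projection kernel, every Lipschitz statistic of $B_R$ satisfies the conclusions of Theorem~\ref{thm:main} with
\[
L=4R\quad\text{and}\quad\sigma=C_D\,R^{D/2}\int_0^{4R}\sqrt{\gamma(t)}\dd t,
\]
where $C_D$ depends only on $D$. In particular, $\sigma^2=o(R^{D+2})$ as $R\to\infty$. If $\gamma(t)$ has order $t^{-\alpha}$ at infinity, with $0<\alpha<2$, then $\sigma^2$ has order $R^{D+2-\alpha}$, which is the order of the variance of linear statistics.
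\end{corollary}

\begin{proof}
Let $\chi(x)=\min\{1,(2-|x|/R)_+\}$ and $\xi(x)=\sqrt2\,\chi(x)\,(x,R)\in\R^{D+1}$. This map is $5$-Lipschitz, vanishes outside $B=B_{2R}$, and has norm at most $2R$. Hence $v(t)\le50\,|B_{2R}|\,\gamma(t)$.

It remains to check \eqref{eq:lip}. It is clear if $x$ and $y$ are both inside or both outside $B_R$. If $|x|\le R<|y|$, the left-hand side is at most $R-|x|$, since moving $x$ out of the ball has the same effect as removing it. On the other hand,
\[
\|\xi(x)-\xi(y)\|\ge|x-\chi(y)y|+(1-\chi(y))R\ge R-|x| .\qedhere
\]
\end{proof}

The sine process, and the free Fermi gas in any dimension, have $\alpha=1$. The variance of their Lipschitz statistics is thus $O(R^{D+1})$, whereas the inequality of \cite{Pemantle-Peres} gives $O(R^{D+2})$. For the Ginibre process, $\alpha=2$, and the corollary gives $\sigma^2$ of order $R^D\log^2R$ instead of $R^D$. We now turn to this case.

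\section{The Poincar\'e inequality}\label{sec:poincare}

We return to a general space $S$, and assume first that $\dim H=n$ is finite and positive. For $Y\in S^{n-1}$, let $s_Y=\Psi(\cdot,Y)$. This is an element of $H$ which vanishes on $Y$, that is, an unnormalized Lagrange function. We write ${\rm d}Y$ for the measure $\frac1{(n-1)!}\lambda^{\otimes(n-1)}$. For every non-negative measurable function $q$, symmetric in $Y$, the form of the density of $\X$ gives
\begin{equation}\label{eq:campbell}
\iint q(Y,x)\,|s_Y(x)|^2\dd\lambda(x)\dd Y=\E\sum_{x\in\X}q(\X-x,x).
\end{equation}

\begin{theorem}\label{thm:poincare}
For every bounded statistic $F$ of $n$ points, we have
\begin{equation}\label{eq:poincare}
\Var(F(\X))\le\int\big\|\proj{H^\perp}\big(F(Y+\cdot)\,s_Y\big)\big\|^2\dd Y,
\end{equation}
with equality for linear statistics.
\end{theorem}

If we bound the distance to $H$ by the distance to the line $\CC s_Y$, the right-hand side becomes the Dirichlet form of the chain which resamples one point, and we recover the spectral gap of \cite{ALOV}. The gain in \eqref{eq:poincare} is that multiplication by a smooth function almost preserves $H$, although it does not preserve this line.

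The proof counts the factors orthogonal to $H$. This is the decomposition used in \cite{KL}, where its $k$-th component corresponds to the minors of size $k$ of the interpolation operator restricted to $H^\perp$. It is also the grading of fermionic Fock space, see \cite{Neretin}. The idea of deducing a classical spectral gap from that of a fermionic operator goes back to the fixed-node method \cite{tenHaaf}, and was developed in general by Bravyi, Carleo, Gosset and Liu \cite{BCGL}.

\begin{proof}
In $L^2(S^n,\frac1{n!}\lambda^{\otimes n})$, let $Q_i$ be the projection $\proj{H^\perp}$ acting on the $i$-th variable. These projections commute. Let ${\sf\Pi}_k$ be the spectral projection of $Q_1+\cdots+Q_n$ for the eigenvalue $k$.

The function $F\Psi$ is antisymmetric, and its squared norm is $\E[F(\X)^2]$. Its component ${\sf\Pi}_0(F\Psi)$ is an antisymmetric element of $H^{\otimes n}$, hence a multiple of the unit vector $\Psi$, and the coefficient is $\langle\Psi,F\Psi\rangle=\E F(\X)$. Therefore,
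\[
\Var(F(\X))=\sum_{k=1}^n\|{\sf\Pi}_k(F\Psi)\|^2\le\sum_{k=1}^nk\,\|{\sf\Pi}_k(F\Psi)\|^2=\sum_{i=1}^n\|Q_i(F\Psi)\|^2=n\,\|Q_1(F\Psi)\|^2 .
\]
The last expression is the right-hand side of \eqref{eq:poincare}. If $F=\sum_xf(x)$, then $F\Psi$ is the sum of the $n$ determinants obtained from $\Psi$ by replacing one $\varphi_j$ by $f\varphi_j$. Thus ${\sf\Pi}_k(F\Psi)=0$ for $k\ge2$, and equality holds.
\end{proof}

Let now $H$ have any dimension. For a statistic $F$ supported by $B$, we set
\[
\phi_Y(x)=F(Y+x)-F(Y),
\]
a function which vanishes outside $B$. For the rest of this note, we assume that $|\phi_Y|\le C$ for some constant $C$ and all $Y$. The next statement turns any weighted estimate of the distance to $H$ into a Poincar\'e inequality.

\begin{proposition}\label{prop:infinite}
Let $q(Y,x)$ be a non-negative measurable function which depends on $Y$ only through $Y\cap B$. Assume that $q(Y,x)\le q_0(x)$ with $\int q_0(x)K(x,x)\dd\lambda(x)<\infty$, and that
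\begin{equation}\label{eq:hankel}
\big\|\proj{H^\perp}(\phi_Yh)\big\|^2\le\int q(Y,x)\,|h(x)|^2\dd\lambda(x)
\end{equation}
for all $Y$ and all $h\in H$. Then $\Var(F(\X))\le\E\sum_{x\in\X}q(\X-x,x)$.
\end{proposition}

\begin{proof}
Since $s_Y\in H$, we may replace $F(Y+\cdot)$ by $\phi_Y$ in \eqref{eq:poincare}. In finite dimension, the result then follows from \eqref{eq:campbell}.

In infinite dimension, we apply Theorem~\ref{thm:poincare} to $H_n$, and find
\[
\Var(F(\X_n))\le\int\big\|\proj{H^\perp}(\phi_Ys_Y)\big\|^2\dd Y+\int\big\|(\proj{H}-\proj{H_n})(\phi_Ys_Y)\big\|^2\dd Y .
\]
On functions supported by $B$, the operator $\proj{H}-\proj{H_n}$ has squared Hilbert--Schmidt norm $\tau_n$. By \eqref{eq:campbell}, the second integral is therefore at most $\tau_nC^2\int_BK(x,x)\dd\lambda(x)$, which tends to $0$.

The first integral is at most $\E\sum_{x\in\X_n}q(\X_n-x,x)$. When $\X_n\cap B=\X\cap B$, this sum is at most $\sum_{x\in\X}q(\X-x,x)$. Otherwise, it is at most the integrable variable $\sum_{x\in\X}q_0(x)$. We conclude by Lemma~\ref{lem:approx}.
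\end{proof}

\begin{corollary}\label{cor:move}
Consider a stationary projection kernel on $\R^D$ such that $k$ is integrable, and assume that $B$ is bounded. Then
\[
\Var(F(\X))\le\frac12\,\E\sum_{x\in\X}\int k(x-y)\,\big(F(\X-x+y)-F(\X)\big)^2\dd y .
\]
In particular, every Lipschitz statistic of $B_R$ has variance at most $\kappa\,|B_R|\int k(u)|u|^2\dd u$.
\end{corollary}

\begin{proof}
Let $\phi$ be real, bounded and supported by $B$, and let $h\in H$. Expanding the square and using $\proj{H}h=h$, we check the second of the equalities
\[
\big\|\proj{H^\perp}(\phi h)\big\|^2=\|\phi h\|^2-\langle\phi h,\proj{H}(\phi h)\rangle=\frac12\iint\overline{h(x)}K(x,y)h(y)\,\big(\phi(x)-\phi(y)\big)^2\dd x\dd y .
\]
The integrals converge absolutely because $k$ is integrable. Since $2|h(x)h(y)|\le|h(x)|^2+|h(y)|^2$ and $k$ is even, \eqref{eq:hankel} holds with
\[
q(Y,x)=\frac12\int k(x-y)\big(\phi_Y(x)-\phi_Y(y)\big)^2\dd y .
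\]
The integrand vanishes unless $x$ or $y$ lies in $B$, so that $q$ is bounded by an integrable function of $x$. Proposition~\ref{prop:infinite} gives the first assertion. The second follows by bounding the difference of the values of $F$ by $|x-y|$ when $x$ or $y$ lies in $B_R$.
\end{proof}

When $\int k(u)|u|^2\dd u$ is finite, Lipschitz statistics thus have variance $O(R^D)$, as linear statistics do. This applies to the Ginibre process of $\CC^p$ for every $p\ge1$. In this case $H$ consists of the square integrable functions $f(z)e^{-|z|^2/2}$ with $f$ entire, and $k(u)=\pi^{-p}e^{-|u|^2/2}$.

For this process, we can also obtain an optimal constant, by means of H\"ormander's estimate, which Berman \cite{Berman} used in the same way for linear statistics. In $L^2(\CC^p,e^{-|z|^2})$, the operator $\sum_j\bar\partial_j^*\bar\partial_j$ has spectrum $\{0,1,2,\ldots\}$, and its kernel consists of the entire functions. For a real, compactly supported function $\phi$ of class $C^1$ and $h\in H$, it follows that
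\[
\big\|\proj{H^\perp}(\phi h)\big\|^2\le\int\sum_j|\bar\partial_j\phi|^2\,|h|^2=\frac14\int|\nabla\phi|^2|h|^2 .
\]
If $B$ is bounded and the functions $\phi_Y$ are of class $C^1$, with uniformly bounded gradients, Proposition~\ref{prop:infinite} therefore gives
\[
\Var(F(\X))\le\frac14\,\E\sum_{x\in\X}|\nabla\phi_{\X-x}(x)|^2 .
\]
By \eqref{eq:linear}, the ratio of the two sides tends to $1$ for the statistics $\sum_xf(x/R)$ as $R\to\infty$, for every non-zero smooth $f$ with compact support. The constant $\frac14$ is thus optimal. We claim no priority for this last inequality when $p=1$.

\begin{thebibliography}{99}

\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant, \emph{Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid}, Ann. of Math. \textbf{199} (2024).

\bibitem{BGST} R.~Bardenet, S.~Ghosh, H.~Simon-Onfroy and H.~S.~Tran, \emph{Small coresets via negative dependence: DPPs, linear statistics, and concentration}, NeurIPS, 2024.

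\bibitem{Bardenet-Hardy} R.~Bardenet and A.~Hardy, \emph{Monte Carlo with determinantal point processes}, Ann. Appl. Probab. \textbf{30} (2020).

\bibitem{Berman} R.~J.~Berman, \emph{Determinantal point processes and fermions on polarized complex manifolds: bulk universality}, in Algebraic and Analytic Microlocal Analysis, Springer, 2018.

\bibitem{BCGL} S.~Bravyi, G.~Carleo, D.~Gosset and Y.~Liu, \emph{A rapidly mixing Markov chain from any gapped quantum many-body system}, Quantum \textbf{7} (2023), arXiv:2207.07044.

\bibitem{Breuer-Duits} J.~Breuer and M.~Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, Adv. Math. \textbf{265} (2014).

\bibitem{Burkholder} D.~L.~Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab. \textbf{12} (1984).

\bibitem{CHM} D.~Chafa\"{\i}, A.~Hardy and M.~Ma\"{\i}da, \emph{Concentration for Coulomb gases and Coulomb transport inequalities}, J. Funct. Anal. \textbf{275} (2018).

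\bibitem{Dyson-Mehta} F.~J.~Dyson and M.~L.~Mehta, \emph{Statistical theory of the energy levels of complex systems IV}, J. Math. Phys. \textbf{4} (1963).

\bibitem{EZ} S.~M.~Ermakov and V.~G.~Zolotukhin, \emph{Polynomial approximations and the Monte-Carlo method}, Theory Probab. Appl. \textbf{5} (1960).

\bibitem{Goldman} A.~Goldman, \emph{The Palm measure and the Voronoi tessellation for the Ginibre process}, Ann. Appl. Probab. \textbf{20} (2010).

\bibitem{tenHaaf} D.~F.~B.~ten Haaf, H.~J.~M.~van Bemmel, J.~M.~J.~van Leeuwen, W.~van Saarloos and D.~M.~Ceperley, \emph{Proof for an upper bound in fixed-node Monte Carlo for lattice fermions}, Phys. Rev. B \textbf{51} (1995).

\bibitem{Hermon-Salez} J.~Hermon and J.~Salez, \emph{Modified log-Sobolev inequalities for strong-Rayleigh measures}, Ann. Appl. Probab. \textbf{33} (2023).

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006).

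\bibitem{KL} A.~Kassel and T.~L\'evy, \emph{On the mean projection theorem for determinantal point processes}, arXiv:2203.04628.

\bibitem{Lyons-DPP} R.~Lyons, \emph{Determinantal probability measures}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{98} (2003).

\bibitem{Lyons-ICM} R.~Lyons, \emph{Determinantal probability: basic properties and conjectures}, Proceedings of the ICM, Seoul, 2014, arXiv:1406.2707.

\bibitem{Meckes} E.~Meckes and M.~Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. \textbf{18} (2013).

\bibitem{Neretin} Yu.~A.~Neretin, \emph{Determinantal point processes and fermionic Fock space}, arXiv:math-ph/0505041.

\bibitem{Pemantle-Peres} R.~Pemantle and Y.~Peres, \emph{Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures}, Combin. Probab. Comput. \textbf{23} (2014).

\bibitem{Schoenberg} I.~J.~Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. \textbf{44} (1938).

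\end{thebibliography}

\end{document}
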